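# A Short Proof of Robust Approximate Simulation for Piecewise Affine Systems under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Kurtz, Welikala, Antsaklis and Lin bounded the output error between a disturbed piecewise affine (PWA) system and a linear or PWA abstraction. This note gives a shorter proof of their theorem. The setting is theirs: a piecewise quadratic certificate satisfies linear matrix inequalities (LMIs) and is continuous across mode changes, the inputs and the abstract state are bounded, and closed-loop trajectories exist. First, the constant term of the certificate is capped by a multiple of its quadratic term. Then, one differential inequality shows that the large sublevel sets of the capped function are invariant. All cells and both kinds of abstraction are covered by the same argument, which also removes the additive constant from the original bound. Two examples clarify what happens at mode changes.

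## I. Introduction

In hierarchical control, a controller is designed for a simple abstraction and transferred to the concrete system through an *interface*. Girard and Pappas [2] bound the resulting output error by a *simulation function*, which dominates the error and decreases whenever it is large. Kurtz, Wensing and Lin [3] added disturbances to this framework. Song et al. [1] then treated PWA systems, using the piecewise quadratic functions of Johansson [4]. Recent work addresses nonlinear systems [5] and alternating simulation relations [6], but we know of no other proof of the PWA theorem.

The difficulty in the PWA case is a constant $m_i$ in the certificate, which varies from cell to cell. The proof in [1] differentiates a square root in augmented coordinates, removes a term of the form $m_i/\mathcal V$ through a chain of estimates, and treats two classes of cells separately. It ends with a separate threshold for each mode. Invariance is then asserted without following the trajectory across a mode change, where the threshold can drop.

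We replace $m_i$ by $\min\{m_i,\mu q_i\}$, where $q_i$ is the quadratic part of the certificate and $\mu$ is a constant. The sublevel set argument of [2], [3] then works with one threshold. Minima of Lyapunov functions [7], the joining of local and global Lyapunov functions [8], and piecewise smooth functions for input-to-state stability [9] are all established tools. What is new here is this particular cap and its use. No result of these papers is needed in the proof. Under the hypotheses of [1], read as specified in Sections II and III, the contributions are:

1. A short, self-contained proof of the main theorem of [1] that includes mode changes and dispenses with the term $\sqrt{m_i}$ in the precision;
2. The same result for a PWA abstraction, by the same proof.

Section II fixes the setting and Section III contains the proof. Section IV gives the examples, and Section V concludes.

## II. Background

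### A. Problem Formulation

The concrete system is

$$
\Sigma:\quad \dot x_1=A_ix_1+B_iu_1+c_i,\qquad y_1=C_ix_1, \tag{1}
$$

on the cells $\{x_1\in\mathbb R^n: E_ix_1\ge f_i\}$, where $i$ ranges over a finite set $\mathcal I$. Let $\mathcal I_0$ index the cells with $f_i=0$, and let $\mathcal I_1$ index the others. The linear abstraction, with state $x_2\in\mathbb R^m$ and input $u_2=Lx_2+\bar u_2$, is

$$
\Sigma':\quad \dot x_2=(F+GL)x_2+G\bar u_2,\qquad y_2=Hx_2. \tag{2}
$$

The two systems are linked by matrices $P_i,Q_i$ with

$$
H=C_iP_i,\qquad P_iF=A_iP_i+B_iQ_i. \tag{3}
$$

Write $z=(x_1,x_2)$, $Z_i=\{z:E_ix_1\ge f_i\}$ and $e=y_1-y_2$. The symbols $\|\bar u_2\|_\infty$, $\|c\|_\infty$ and $\|x_2\|_\infty$ denote fixed bounds on the Euclidean norms of $\bar u_2$, $c_i$ and $x_2$, valid at all times and in all modes. Signals within these bounds are called *admissible*.

A closed-loop *trajectory* is a locally absolutely continuous curve $z:[0,\infty)\to\bigcup_i Z_i$ that satisfies, at almost every $t$, the equations of some mode $i$ with $z(t)\in Z_i$. We call that mode *active*. Mode changes may accumulate, but sliding along convex combinations of modes is not part of the model, here or in [1]. We assume that trajectories exist, as [1] does tacitly.

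### B. Robust Approximate Simulation

**Definition 1** (cf. [1]–[3]). A set $\mathcal R\subseteq\bigcup_i Z_i$ is a *robust approximate simulation relation of precision $\delta$* if

1. $\|e\|\le\delta$ on $\mathcal R$;
2. from each point of $\mathcal R$, for each admissible motion of the abstraction and each admissible disturbance, $\Sigma$ has a motion that keeps $z(t)\in\mathcal R$ for all $t\ge0$.

We will show that *every* closed-loop trajectory with admissible signals that starts in $\mathcal R$ stays there.

**Remark 1.** The following calculus fact lets us differentiate through mode changes. Suppose a continuous function $h(t)$ agrees at each time with one of finitely many locally absolutely continuous functions $h_k(t)$. Then $h$ is locally absolutely continuous, and $\dot h=\dot h_k$ almost everywhere on $\{h=h_k\}$.

Indeed, for $t'$ close to $t$, any $h_k$ that agrees with $h$ at $t'$ also does so at $t$. Hence $|h(t')-h(t)|\le\big|\int_t^{t'}\sum_k|\dot h_k|\big|$, and compactness extends this bound to all $t,t'$. The derivatives agree at every non-isolated point of $\{h=h_k\}$ where both exist, and the isolated points are countable.

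## III. Main Results

We recall the interface and simulation function of [1], prove the theorem for a linear abstraction, and then pass to a PWA abstraction.

### A. Linear Abstraction

***Interface.*** For matrices $R_i$ and $K_i$, let

$$
u_1=R_i\bar u_2+(Q_i+R_iL)x_2+K_i(x_1-P_ix_2). \tag{4}
$$

The vector $\omega_i=(x_1-P_ix_2,\;x_2)$ is an invertible linear function of $z$. By (1)–(4), in mode $i$,

$$
\dot\omega_i=A_i'\omega_i+d_i,\qquad d_i=B_{1i}'x_2+B_{2i}'\bar u_2+(c_i,0),\qquad e=C_i'\omega_i, \tag{5}
$$

where $C_i'=[\,C_i\;\;0\,]$ and

$$
A_i'=\begin{bmatrix}A_i+B_iK_i&0\\0&F+GL\end{bmatrix},\quad
B_{1i}'=\begin{bmatrix}(B_iR_i-P_iG)L\\0\end{bmatrix},\quad
B_{2i}'=\begin{bmatrix}B_iR_i-P_iG\\G\end{bmatrix}.
$$

With $\bar\omega_i=(\omega_i,1)$ and $\bar E_i=[\,E_i\;\;E_iP_i\;\;-f_i\,]$, the cell $Z_i$ is given by $\bar E_i\bar\omega_i\ge0$.

***Simulation Function.*** Fix $\kappa,\lambda>0$. Let $\bar M_i=\operatorname{diag}(M_i,m_i)$, where $M_i\succ0$, $m_i=0$ for $i\in\mathcal I_0$, and $m_i>0$ for $i\in\mathcal I_1$. Define

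$$
q_i(z)=\omega_i^TM_i\omega_i,\qquad \mathcal V(z)=\tfrac1\kappa\sqrt{q_i(z)+m_i}\quad\text{for } z\in Z_i. \tag{6}
$$

In [1], $\bar M_i=\bar J_i^TT\bar J_i$, where the $\bar J_i$ are continuity matrices of the joint system. We read this as $\bar J_i\bar\omega_i=\bar J_l\bar\omega_l$ at every state $z\in Z_i\cap Z_l$. There is no other reading when the $P_i$ coincide, and Section IV-B shows why this one is needed when they differ. We use only its consequence

$$
q_i+m_i=q_l+m_l\quad\text{on } Z_i\cap Z_l. \tag{7}
$$

The LMIs are

$$
\bar M_i-\bar C_i^T\bar C_i\succeq0,\qquad
\bar A_i^T\bar M_i+\bar M_i\bar A_i+\bar E_i^TW_i\bar E_i+\bar\lambda\bar M_i\preceq0. \tag{8}
$$

Here $\bar A_i=\operatorname{diag}(A_i',0)$, $\bar C_i=[\,C_i'\;\;0\,]$, $\bar\lambda=\operatorname{diag}(\lambda I,0)$, and $W_i$ is symmetric with nonnegative entries. A further positivity LMI in [1], with multiplier $U_i$, will not be needed.

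**Theorem 1** ([1, Theorem 1]). *Suppose that (3), (7) and (8) hold, and that trajectories exist under the interface (4). Then there are class-$\mathcal K$ functions $\gamma_1,\gamma_2,\gamma_3$ such that every $z_0\in Z_i$ belongs to a robust approximate simulation relation between $\Sigma$ and $\Sigma'$ of precision*

$$
\delta=\begin{cases}\kappa\max\{\mathcal V(z_0),\,b_0\},& i\in\mathcal I_0,\\[2pt] \kappa\max\{\mathcal V(z_0),\,b_1\},& i\in\mathcal I_1,\end{cases} \tag{9}
$$

*where $b_0=\gamma_1(\|\bar u_2\|_\infty)+\gamma_2(\|c\|_\infty)+\gamma_3(\|x_2\|_\infty)$ and $b_1=b_0+\sqrt{m_i}$. Moreover, the $\gamma_k$ can be taken linear and independent of the mode, and $b_1$ can be replaced by $b_0$.*

Formula (9) is the four-case formula of [1], written with maxima. The last sentence goes beyond the statement in [1].

*Proof.* If $m_i\ne m_l$, then by (7) the closed set $Z_i\cap Z_l$ misses the origin, so $q_i$ is bounded away from zero on it. Choose $\mu\ge0$ such that $m_i\le\mu q_i$ on $Z_i\cap Z_l$ for all such ordered pairs $(i,l)$, and put

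$$
S=q_i+\min\{m_i,\mu q_i\}\quad\text{on } Z_i. \tag{10}
$$

The pieces agree on each $Z_i\cap Z_l$: if $m_i=m_l$, then $q_i=q_l$ there, and otherwise both pieces equal $\kappa^2\mathcal V^2$. Thus $S$ is continuous, and the first LMI gives

$$
\|e\|^2\le q_i\le S=\min\{\kappa^2\mathcal V^2,\,(1+\mu)q_i\}\quad\text{on } Z_i. \tag{11}
$$

Let $g_1,g_2,g_3>0$ bound $\frac2\lambda\|M_i^{1/2}B_{2i}'\|$, $\frac2\lambda\|M_i^{1/2}\|$ and $\frac2\lambda\|M_i^{1/2}B_{1i}'\|$, respectively, for all $i$. Set

$$
\beta=g_1\|\bar u_2\|_\infty+g_2\|c\|_\infty+g_3\|x_2\|_\infty,
$$

so that $2\|M_i^{1/2}d_i\|\le\lambda\beta$. Evaluate the second LMI at $\bar\omega_i$ and discard the $W_i$ term, which is nonnegative on $Z_i$. With Cauchy–Schwarz, this gives in the active mode

$$
\dot q_i=2\omega_i^TM_i(A_i'\omega_i+d_i)\le-\lambda q_i+\lambda\beta\sqrt{q_i}. \tag{12}
$$

Take any $\delta\ge\sqrt{1+\mu}\,\beta$. If $S>\delta^2$, then $q_i>\beta^2$ by (11), and so $\dot q_i<0$ by (12). By Remark 1, $S(z(t))$ is locally absolutely continuous, with derivative $\dot q_i$ or $(1+\mu)\dot q_i$ almost everywhere. It therefore decreases on every time interval on which it exceeds $\delta^2$, so no trajectory leaves

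$$
\mathcal R=\{z:S(z)\le\delta^2\}.
$$

By (11), $\|e\|\le\delta$ on $\mathcal R$, and $z_0\in\mathcal R$ whenever $\delta\ge\kappa\mathcal V(z_0)$. With $\gamma_k(s)=\sqrt{1+\mu}\,g_ks/\kappa$, this proves the claim for every $\delta\ge\kappa\max\{\mathcal V(z_0),b_0\}$, and in particular for (9). ∎

**Remark 2.** The lower bound $\delta\ge\sqrt{1+\mu}\,\beta$ served only to deduce $q_i>\beta^2$ from $S>\delta^2$. By (10), it is enough that $\delta\ge\rho$, where

$$
\rho^2=\beta^2+\min\{m_{\max},\mu\beta^2\},\qquad m_{\max}=\max_i m_i. \tag{13}
$$

Thus $\rho\le\beta+\sqrt{m_{\max}}$, however large $\mu$ is. For comparison, the explicit constants inside the proof in [1], maximized over the modes, give the threshold $\kappa(\beta+\sqrt{m_{\max}})$. This is at least $\rho$ when $\kappa\ge1$; the examples in [1] use $\kappa=8$ and $\kappa=12$. If all the $m_i$ are equal, one may take $\mu=0$ and $\rho=\beta$.

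### B. PWA Abstraction

Now let the abstraction $\Sigma''$ have finitely many modes $(F_j,G_j,H_j,L_j)$. Following [1], its partition is described in the concrete state space, so the joint cells are

$$
Z_{ij}=\{z:E_ix_1\ge f_i,\ E_{cj}x_1\ge f_{cj}\}.
$$

Each pair $(i,j)$ in use is required to satisfy

$$
H_j=C_iP_i,\qquad P_iF_j=A_iP_i+B_iQ_i. \tag{14}
$$

Since $j$ depends on $x_1$, the motion of the abstraction in Definition 1 is specified by its input $\bar u_2$.

***Interface.*** On $Z_{ij}$, let

$$
u_1=R_{ij}\bar u_2+(Q_i+R_{ij}L_j)x_2+K_i(x_1-P_ix_2). \tag{15}
$$

***Simulation Function.*** Define $\mathcal V$ by (6), with $M_{ij}\succ0$ and $m_{ij}\ge0$. As before, $m_{ij}=0$ when $f_i$ and $f_{cj}$ both vanish. The matrix $\bar E_{ij}$ stacks the two sets of cell inequalities.

**Theorem 2** ([1, Theorem 2]). *Suppose that (14) holds, that (7) and (8) hold with the pairs $(i,j)$ as modes, and that trajectories exist under (15). Then there are linear class-$\mathcal K$ functions $\gamma_1,\gamma_2,\gamma_3$ such that every $z_0\in Z_{ij}$ belongs to a robust approximate simulation relation between $\Sigma$ and $\Sigma''$ of precision*

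$$
\delta=\kappa\max\{\mathcal V(z_0),\,b_0+\sqrt{m_{ij}}\},
$$

*with $b_0$ as in Theorem 1. The term $\sqrt{m_{ij}}$ can be omitted.*

*Proof.* By (14) and (15), the closed loop on $Z_{ij}$ is (5) with $F_j,G_j,L_j,R_{ij}$ in place of $F,G,L,R_i$. The proof of Theorem 1 used only (5)–(8) on finitely many closed cells. It therefore applies verbatim with the pairs as modes. ∎

## IV. Examples

The proofs above do not depend on this section. In both examples the joint matrix is $A_i'=-I$, and all the LMIs of [1] hold with $\lambda=2$ and $U_i=W_i=0$.

### A. Case 1: Mode-Dependent Thresholds

Take scalar systems with

$$
A_i=L=0,\qquad B_i=C_i=P_i=R_i=G=H=1,\qquad F=K_i=Q_i=-1,
$$

on the cells $[-1,1]$, $[1,\infty)$ and $(-\infty,-1]$. Let $T=I$ and $\bar J_i\bar\omega_i=(x_1-x_2,\,x_2,\,\operatorname{sat}x_1,\,1)$, where $\operatorname{sat}$ is saturation at $\pm1$. Then

$$
\kappa^2\mathcal V^2=(x_1-x_2)^2+x_2^2+\min\{x_1^2,1\}+1,
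$$

so $m_1=1$ and $m_2=m_3=2$.

Let $\kappa=\sqrt2$, and let $\bar u_2$, $c$ and $x_2$ vanish. For any choice of gains, the set $\{\mathcal V\le b_1\}$ used in [1] is $\{\kappa^2\mathcal V^2\le2m_i\}$ on cell $i$. The trajectory $x_1(t)=\sqrt2e^{-t}$ starts in this set. It lies outside the set while $1/\sqrt2<x_1<1$, because then $2x_1^2+1>2m_1$. Hence the mode-dependent sets do not form an invariant relation.

In our proof, $\mu=4$ works, since $q_i\ge\frac12$ when $|x_1|=1$. By (13), $\{S\le\delta^2\}$ is invariant whenever $\delta^2\ge\beta^2+\min\{2,4\beta^2\}$. This threshold vanishes with the signal bounds, whereas $\kappa b_1\ge\sqrt2$.

### B. Case 2: Continuity When the $P_i$ Differ

One could instead ask only that $\bar J_i$ and $\bar J_l$ agree at equal values of $\omega$, ignoring the jump from $\omega_i$ to $\omega_l$. The bound (9) is then false.

Let $x_1=(\xi,\eta)$, with mode 1 on $\eta\ge0$ and mode 2 on $\eta\le0$. Take

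$$
A_i=0,\quad B_i=-K_i=I,\quad F=-1,\quad G=H=1,\quad L=0,\quad R_i=0,
$$

$$
P_1=(2,0)^T,\quad P_2=(1,0)^T,\quad Q_i=-P_i,\quad C_1=(\tfrac12,0),\quad C_2=(1,0).
$$

Both modes lie in $\mathcal I_0$, and $J_i=T=M_i=I$ meets the weaker requirement. With $\bar u_2=0$ and $c_i=(0,-1)^T$, the closed loop is $\dot x_1=-x_1+c_i$, $\dot x_2=-x_2$.

Start from $x_1=(N+2,\varepsilon)$ and $x_2=1$, so that $\kappa\mathcal V(z_0)=\sqrt{N^2+1+\varepsilon^2}$. The mode changes at $t=\ln(1+\varepsilon)$, where the error jumps to $(N+1)/(1+\varepsilon)$. The number $b_0$ does not depend on $N$ or $\varepsilon$. For $N>\kappa b_0$ and small $\varepsilon>0$, the error therefore exceeds (9), whatever the gains.

**Remark 3.** Under the weaker requirement, the same proof still gives a bound with an additive term. Condition (7) remains true on $x_2=0$, and the curve $(x_1(t),0)$ satisfies the differential equation in (5) with

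$$
d_i=\big(B_i[R_i\bar u_2+(Q_i+R_iL-K_iP_i)x_2]+c_i,\ 0\big).
$$

Applied to this curve, the proof bounds $\|y_1\|$. For suitable linear gains, it follows that

$$
\|e(t)\|\le\kappa\max\{\mathcal V(x_1(0),0),\,b_0\}+\|H\|\,\|x_2\|_\infty .
$$

## V. Conclusion

When the certificate is continuous across mode changes and closed-loop trajectories exist, both theorems of [1] follow from the capped function (10) and the single inequality (12). The cap replaces the estimates for the constant term and the distinction between classes of cells. It also gives one relation that is invariant through all mode changes, with no additive constant in its threshold.
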